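\documentclass[11pt]{article}
\usepackage[margin=1.09in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Jlin}{J^{\mathrm{lin}}}

\title{Global Convergence of Gradient Descent\\ for Deep Residual Networks Initialized Near the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
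\maketitle

\begin{abstract}
We study gradient descent for deep residual networks with constant width, smooth activation and small initial weights, without assuming that the initial loss is small. If the inputs and the labels form a linearly independent family, as they do for almost every training set once the width is twice the sample size, the loss converges linearly to zero. The required depth and the number of iterations are polynomial in the conditioning of the data, and the latter does not grow with the depth. For an arbitrary training set we bound the loss left after training in terms of the intersection of the input span with the label span, and show that the bound is attained. In the independent case, the trained weights have a real-analytic scaling limit. The proofs count the negative eigenvalues of the symmetric parts of the first and last layers.
\end{abstract}

\tableofcontents

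\section{Introduction}

A residual network with small weights computes a map close to the identity. Near this point the training loss has a benign landscape, and gradient descent converges if the labels can be fitted by a small change of the weights. Typical labels cannot. The weights then have to travel a distance over which the available lower bounds on the gradient decay exponentially, and there are training sets on which gradient descent does fail \cite{BHL}. One would like a criterion, readable from the data, which excludes such failures.

We give such a criterion for the architecture, scaling and initialization of Cont, Rossier and Xu \cite{CRX}: the span of the inputs and the span of the labels should meet only at the origin. This turns their local convergence theorem into a global one. When the two spans do meet, the dimension of their intersection limits the number of directions that gradient descent can fail to learn.

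\subsection{Local and global convergence results for residual networks}

Earlier results fall into three groups: local results for nonlinear networks, results in which large width or scale makes the problem local, and results for linear networks.

Theorem 3.5 of \cite{CRX} concerns a network of depth $L$ and width $d$, trained on $N$ nearly orthogonal inputs. It assumes an initial loss of order $N^{-2}d^{-1}$, so that each label is almost equal to its input. It bounds the loss as long as the sum of the learning rates stays below $d^{-1}\log L$. Because of this horizon, the bound reduces the loss by a factor $\epsilon$ only if $L\geq\epsilon^{-32Nd}$. For other residual blocks, convergence to zero loss is known under a small initial loss \cite{BPV1,BPV2,SAP}, or for small labels and a hidden width proportional to $N$ \cite{MWSB}. The survey \cite{Pey} lists the passage from local to global convergence at large depth as an open problem. The large-depth limit of \cite{Chi} needs no smallness assumption, but describes a bounded training time.

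Smallness of the loss can be traded for a large width \cite{ALS,DLLWZ,HXP} or a large multiplier \cite{BPV1,ZLG}, which keep the weights near their initial values. The closest to our setting is the work of Zou, Long and Gu \cite{ZLG}. They place the inputs and outputs of a linear residual network on disjoint coordinates, and prove convergence when the readout is multiplied by a large data-dependent constant. Separating inputs from outputs is thus an existing idea. We show that it works with no multiplier, at any positive angle, and for a different reason.

For linear networks started at the identity, Bartlett, Helmbold and Long \cite{BHL} prove convergence for targets that are near the identity or symmetric positive definite, and failure for symmetric targets with a negative eigenvalue. Arora, Cohen, Golowich and Hu \cite{ACGH} assume a deficiency margin, which is again a bound on the initial loss. Gradient flow from almost every initial point reaches a minimizer among matrices of some rank, which need not be the optimal one \cite{BRTW}. Global rates are known when the initialization has a nonzero conserved imbalance or spectral gap \cite{MVM,WWM,ZP}. For deep residual networks, the recent result of Zhang and Peyr\'e \cite{ZP} also assumes that the residual maps stay bounded during training. At the identity the imbalance is zero, and boundedness has to be proved.

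\subsection{Contributions}

We consider plain gradient descent on the mean-squared error.
\begin{itemize}
\item {\bf Global linear convergence.} If $x_1,\dots,x_N,y_1,\dots,y_N$ are linearly independent, the loss converges linearly to zero from every initialization allowed in \cite{CRX} (Theorem \ref{thm:linear}). The conditions on the depth and the learning rate are polynomial in the conditioning of the data and do not involve the width or the target accuracy. The initial loss need not be small, the inputs need not be nearly orthogonal, and there is no time horizon.
\item {\bf A bound for every training set.} If the two spans share $m$ dimensions, then after polynomially many iterations the loss exceeds that of linear regression by at most $\epsilon$ plus half the sum of the $m$ largest eigenvalues of the second-moment matrix of the labels (Theorem \ref{thm:general}). This level is attained for every $m$. For $m=0$ our rate in the training time is optimal up to logarithms (Section \ref{sec:examples}).
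\item {\bf Existence and regularity of the scaling limit.} Proposition 3.7 of \cite{CRX} assumes that the trained weights have a scaling limit and deduces that it has finite $2$-variation. In the setting of Theorem \ref{thm:linear}, we prove that the limit exists and is real-analytic (Proposition \ref{prop:limit}).
\end{itemize}
To our knowledge the first two results are new even for the identity activation. We also show that under the exact hypotheses of \cite{CRX}, convergence to zero holds at every depth (Proposition \ref{prop:local}).

Several ingredients are adapted from the theory of linear networks: balancedness \cite{ACH,DHL} and its infinite-depth form \cite{CMV}, its approximate conservation under discrete steps and the use of a margin in the final phase \cite{ACGH}, and the slow motion of small singular values \cite{ACHL}. The new ingredient is the eigenvalue count in Lemmas \ref{lem:last} and \ref{lem:inertia}. It uses a spectral gap which is absent at initialization and is created by training.

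\paragraph{Notations}
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_F$ for the Frobenius norm of a matrix or a family of matrices. The orthogonal projector onto a subspace $\VV$ is $P_\VV$, and $[U,V]=UV-VU$. Scalar functions act on vectors entrywise. The letter $C$ denotes a positive absolute constant which may change from line to line. It never depends on $L$, $d$, $N$, the data or the iteration number.

\section{Residual networks}

Given weights $\alpha=(\alpha_1,\dots,\alpha_L)\in\R^{L\times d\times d}$ and a training set $(x_i,y_i)_{i\leq N}$ in $\R^d\times\R^d$, the hidden states and the loss are, as in \cite{CRX},
\begin{equation}\label{eq:net}
h_0^i=x_i,\qquad h_k^i=h_{k-1}^i+L^{-1/2}\sigma(\alpha_kh_{k-1}^i),\qquad
J(\alpha)=\frac1{2N}\sum_{i=1}^N|h_L^i-y_i|^2 .
\end{equation}
Gradient descent with learning rates $\eta_t>0$ reads
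\[
\alpha(t+1)=\alpha(t)-\eta_t\nabla J(\alpha(t)).
\]
We call $\tau_t=\sum_{t'<t}\eta_{t'}$ the training time. For any function $f$ of the weights, $f(t)$ means $f(\alpha(t))$.

\begin{assumption}\label{ass}\
\begin{itemize}
\item[(i)] Activation: $\sigma\in C^2(\R)$, $\sigma(0)=0$, $\sigma'(0)=1$ and $|\sigma''|\leq1$.
\item[(ii)] Data: $|x_i|\leq1$ and $|y_i|\leq1$ for all $i$, and some $x_i$ is nonzero.
\item[(iii)] Initialization: $\norm{\alpha_k(0)-L^{-1/2}\Omega}\leq L^{-1}$ for all $k$, where $\Omega$ is skew-symmetric and $\norm{\Omega}\leq\pi$.
\end{itemize}
\end{assumption}

Assumption \ref{ass} is in force throughout. The main case is $\Omega=0$, which is implied by Assumption 2.1 of \cite{CRX}. A general $\Omega$ lets the network start near any rotation $e^\Omega$ and does not lengthen the proofs.

Let $X=N^{-1/2}[x_1\cdots x_N]$ and $Y=N^{-1/2}[y_1\cdots y_N]$, with column spaces $\XX$ and $\YY$, and let $r=\dim\XX$. Let $\lambda$ be the smallest nonzero eigenvalue of $X^\top X$, and $\mu_1\geq\dots\geq\mu_N$ the eigenvalues of $Y^\top Y$. Since $\norm{X}_F,\norm{Y}_F\leq1$, we have $r\lambda\leq1$ and $\mu_1\leq1$. The loss of linear regression is
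\[
\Jlin=\min_{W\in\R^{d\times d}}\tfrac12\norm{WX-Y}_F^2,
\]
and it vanishes when $r=N$. The relative position of inputs and labels is measured by
\begin{equation}\label{eq:gamma}
\gamma_m=\max_{\substack{\XX'\subset\XX\\ \dim\XX'=r-m}}\ \min_{u\in\XX',\,|u|=1}|P_{\YY^\perp}e^\Omega u|\quad(0\leq m<r),\qquad \gamma_r=1 .
\end{equation}
Thus $\gamma_0$ is the sine of the smallest angle between $e^\Omega\XX$ and $\YY$, and $\gamma_m>0$ exactly when $m\geq\dim(e^\Omega\XX\cap\YY)$.

\section{Dynamics of the weights under gradient descent}

We use the rescaled weights $A_k=L^{1/2}\alpha_k$ and gradients $G_k=L^{1/2}\nabla_{\alpha_k}J$, for which
\[
A_k(t+1)=A_k(t)-\eta_tG_k(t),\qquad \norm{\nabla J}_F^2=\frac1L\sum_{k=1}^L\norm{G_k}_F^2 .
\]
The argument has the following structure.

Section \ref{sec:lin} compares the network with the product of the matrices $I+A_k/L$. The errors are polynomial in the size of the partial products, where Gr\"onwall's inequality would give errors exponential in the size of the weights.

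Section \ref{sec:path} shows that the symmetric parts of all the $A_k$ have nearly the same spectrum, which grows only logarithmically in time. At the first layer, the associated quadratic form vanishes on $\XX^\perp$, so it has at most $r$ negative eigenvalues. At the last layer, if $\gamma_0>0$, it becomes negative definite on an $r$-dimensional subspace of $\YY^\perp$. The directions contracted by the network are therefore transversal to the labels. Only a residual in these directions can be missed by the gradient, and such a residual cannot persist, since it would make the spectrum grow linearly in time.

Section \ref{sec:global} deduces the convergence theorems, and Section \ref{sec:limit} treats the scaling limit.

\subsection{Bounds on the output and the loss gradients}\label{sec:lin}

Let $R$ be the matrix with columns $N^{-1/2}(h_L^i-y_i)$, so that $J=\frac12\norm{R}_F^2$. For $0\leq j\leq k\leq L$ define
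\[
\Phi_{k,j}=(I+A_k/L)\cdots(I+A_{j+1}/L),\qquad W=\Phi_{L,0},\qquad
\Gamma_k=\Phi_{L,k}^\top RX^\top\Phi_{k,0}^\top ,
\]
with $\Phi_{k,k}=I$. In particular $\Gamma_0=W^\top RX^\top$ and $\Gamma_L=R(WX)^\top$. Note that $\Gamma_k$ contains the residual of the nonlinear network. We call the weights \emph{$K$-tame} if $\norm{A_k}\leq K$ and $\norm{\Phi_{k,j}}\leq K$ for all $j\leq k$.

\begin{lemma}\label{lem:lin}
There is an absolute constant $C_1$ such that, if $K\geq2$, $L\geq K^{C_1}$ and $\alpha$ is $K$-tame, then
\begin{itemize}
\item[(i)] $\norm{R-(WX-Y)}_F\leq K^{C_1}L^{-1/2}$;
\item[(ii)] $\norm{G_k-\Gamma_k}_F\leq K^{C_1}L^{-1/2}\norm{R}_F$ for $k=1,\dots,L$;
\item[(iii)] $J(\alpha-\eta\nabla J(\alpha))\leq J(\alpha)-\frac\eta2\norm{\nabla J(\alpha)}_F^2$ for $0<\eta\leq K^{-C_1}$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:lin}. The error in (ii) is proportional to the residual, which will allow convergence to zero at finite depth.

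\subsection{Behaviour of the spectrum along the gradient descent path}\label{sec:path}

Fix $T\geq10^4/\lambda$ and put
\[
\ell=2\log T,\qquad \omega=L^{-1/2}+\sup_t\eta_t,\qquad \Theta_t=\sum_{t'<t}\eta_{t'}\norm{R(t')}_F .
\]
The symbol $\EE$ stands for a scalar or matrix of (operator) norm at most $T^C\omega$, with an absolute exponent that may differ between occurrences. Only finitely many exponents occur. In this subsection and the next we assume
\begin{equation}\label{eq:omega}
\omega\leq T^{-C_*},
\end{equation}
where the absolute constant $C_*$ is so large that Lemma \ref{lem:lin} applies with $K=T^4$ and every $\EE$ below is at most $T^{-10}$.

The weights may be rough in $k$, so we work with the following substitute. For $k=0,\dots,L$ let
\[
B_k(t)=\Omega-\sum_{t'<t}\eta_{t'}\Gamma_k(t'),\qquad S_k=\tfrac12(B_k+B_k^\top),\qquad \Xi_k=\tfrac12(B_k-B_k^\top).
\]
Since $\Gamma_0v=0$ for $v\in\XX^\perp$, we have the exact conservation law
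\begin{equation}\label{eq:isotropic}
v^\top S_0(t)v=0\qquad\text{for all }v\in\XX^\perp\text{ and }t\geq0 .
\end{equation}

\begin{proposition}\label{prop:apriori}
The following hold at every iteration $t$ with $\Theta_t\leq3T$.
\begin{itemize}
\item[(i)] $\norm{\Phi_{k,j}}\leq T$, $\norm{A_k}\leq T^4$, $\norm{R}_F\leq3$, and $J(t+1)\leq J(t)-\frac12\eta_t\norm{\nabla J(t)}_F^2$.
\item[(ii)] There are orthogonal matrices $O_0=I,O_1,\dots,O_L$, depending on $t$, such that
\[
S_k=O_kS_0O_k^\top+\EE,\qquad \Phi_{k,j}=O_k\,e^{(k-j)S_0/L}\,O_j^\top+\EE .
\]
\item[(iii)] $\norm{S_0}\leq\ell$.
\end{itemize}
\end{proposition}

\begin{proof}
We use induction on $t$. At $t=0$ we have $S_k=0$ and $I+A_k/L=e^{\Omega/L}+\EE/L$. Lemma \ref{lem:product} gives (ii) with $O_k=e^{k\Omega/L}$, and (i) follows from Lemma \ref{lem:lin}.

Let $t\geq1$ with $\Theta_t\leq3T$, and assume the claims for all $t'<t$. Steps 1 and 2 use only (i) at earlier times, so the exponents in (ii) do not grow during the induction.

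\smallskip\noindent\underline{Step 1: rough bounds.}
The loss has not increased, so $\norm{R(t)}_F\leq3$. For $t'<t$ we have $\norm{\Gamma_k(t')}_F\leq T^2\norm{R(t')}_F$, and Lemma \ref{lem:lin}(ii) gives
\begin{equation}\label{eq:Gbound}
\norm{G_k(t')-\Gamma_k(t')}_F\leq\EE\norm{R(t')}_F,\qquad \norm{G_k(t')}_F\leq2T^2\norm{R(t')}_F .
\end{equation}
Summing over the iterations, we obtain for all $t'\leq t$
\begin{equation}\label{eq:AB}
\norm{B_k(t')}\leq\pi+3T^3\quad(k\geq0),\qquad A_k(t')=B_k(t')+\EE\quad(k\geq1).
\end{equation}
Hence $\norm{A_k(t)}\leq T^4$. One iteration changes each $A_k$ by $\EE$, so by Lemma \ref{lem:product}
\begin{equation}\label{eq:onestep}
\Phi_{k,j}(t'+1)=\Phi_{k,j}(t')+\EE\qquad(t'<t).
\end{equation}
In particular $\norm{\Phi_{k,j}(t)}\leq2T$.

\smallskip\noindent\underline{Step 2: proof of (ii).}
By definition, $(I+A_k^\top/L)\Gamma_k=\Gamma_{k-1}(I+A_k^\top/L)$. At a time $t'<t$ this first shows that $\Gamma_{k-1}=\Gamma_k+\EE\norm{R}_F$, and then, with \eqref{eq:AB}, that
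\[
L(\Gamma_k-\Gamma_{k-1})=\Gamma_{k-1}A_k^\top-A_k^\top\Gamma_k=[\Gamma_k,B_k^\top]+\EE\norm{R}_F .
\]
Write $\Delta$ for the increment from $t'$ to $t'+1$, so that $\Delta B_k=-\eta_{t'}\Gamma_k$. Multiply the last display by $-\eta_{t'}$ and add its transpose:
\[
2L\,\Delta(S_k-S_{k-1})=[\Delta B_k,B_k^\top]+[B_k,\Delta B_k^\top]+\EE\,\eta_{t'}\norm{R}_F
=\Delta[B_k,B_k^\top]+\EE\,\eta_{t'}\norm{R}_F .
\]
The second equality holds because $\norm{[\Delta B_k,\Delta B_k^\top]}\leq6T^4\omega\,\eta_{t'}\norm{R}_F$. We sum over $t'<t$, using $[\Omega,\Omega^\top]=0$, $\Theta_t\leq3T$ and $[B_k,B_k^\top]=2[\Xi_k,S_k]$. At time $t$ this gives
\[
S_{k-1}=S_k-L^{-1}[\Xi_k,S_k]+\EE/L=e^{-\Xi_k/L}S_k\,e^{\Xi_k/L}+\EE/L .
\]
Set $O_k=e^{\Xi_k/L}O_{k-1}$. Then $O_k^\top S_kO_k=O_{k-1}^\top S_{k-1}O_{k-1}+\EE/L$, and summing over $k$ proves the first identity in (ii). Consequently
\[
O_ke^{S_0/L}O_{k-1}^\top=e^{O_kS_0O_k^\top/L}\,e^{\Xi_k/L}=I+(S_k+\Xi_k)/L+\EE/L=I+A_k/L+\EE/L .
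\]
Lemma \ref{lem:product}, with $K=2T$, gives the second identity.

\smallskip\noindent\underline{Step 3: the smallest eigenvalue.}
Let $\nu(t')$ be the smallest eigenvalue of $S_0(t')$. For $t'<t$, let $v$ be a unit eigenvector of $S_0(t'+1)$ for $\nu(t'+1)$. By \eqref{eq:onestep} and (ii) at time $t'+1$, we have $|W(t')v|\leq e^{\nu(t'+1)}+\EE$. Therefore
\[
\nu(t')-\nu(t'+1)\leq\eta_{t'}\,v^\top\Gamma_0(t')v\leq\eta_{t'}\norm{R(t')}_F\big(e^{\nu(t'+1)}+\EE\big).
\]
Let $U=\max_{t'\leq t}e^{-\nu(t')}$. The inequality $e^a-e^b\leq e^a(a-b)$ yields
\[
e^{-\nu(t'+1)}-e^{-\nu(t')}\leq\eta_{t'}\norm{R(t')}_F\,(1+\EE U).
\]
Summing gives $U\leq1+3T(1+\EE U)$, so $U\leq2+6T\leq T^2$. Thus $\nu(t)\geq-\ell$.

\smallskip\noindent\underline{Step 4: the largest eigenvalue.}
At time $t$, let $\bar\nu$ be the largest eigenvalue of $S_0$, let $v$ be a unit eigenvector for it, and put $a=P_\XX v$. By (ii) and Lemma \ref{lem:lin}(i),
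\[
e^{\bar\nu}\sqrt\lambda\,|a|\leq|X^\top e^{S_0}v|\leq\norm{WX}+\EE\leq\norm{Y}_F+\norm{R}_F+\EE\leq5 .
\]
If $e^{\bar\nu}>T/2$, then $|a|^2\leq100/(\lambda T^2)\leq1/100$. By \eqref{eq:isotropic} and Step 3,
\[
0=(v-a)^\top S_0(v-a)=\bar\nu(1-2|a|^2)+a^\top S_0a\geq0.98\log(T/2)-0.02\log T>0,
\]
a contradiction. Hence $e^{\bar\nu}\leq T/2$, which completes (iii). By (ii), $\norm{\Phi_{k,j}(t)}\leq T/2+\EE\leq T$. Lemma \ref{lem:lin}(iii) now completes (i).
\end{proof}

By induction, $\tau_t\leq T$ implies $\Theta_t\leq3\tau_t\leq3T$, so the proposition applies at all such times. Its first consequence is a lower bound on the gradient which loses only a logarithm.

\begin{lemma}\label{lem:grad}
If $\Theta_t\leq3T$, then at time $t$
\[
\max\big(\norm{\Gamma_0}_F,\norm{\Gamma_L}_F\big)\leq11\sqrt\ell\,\norm{\nabla J}_F+\EE\norm{R}_F .
\]
\end{lemma}

\begin{proof}
Let $g(s)=\norm{e^{(1-s)S_0}O_L^\top RX^\top e^{sS_0}}_F$. By Proposition \ref{prop:apriori}(ii) and Lemma \ref{lem:lin}(ii), both $\norm{\Gamma_k}_F$ and $\norm{G_k}_F$ equal $g(k/L)+\EE\norm{R}_F$. Since $\norm{S_0}\leq\ell$, we have $g(s)\leq e^{2\ell|s-s'|}g(s')$. Put $n=\lfloor L/\ell\rfloor\geq L/(2\ell)$. Then $\norm{\Gamma_0}_F\leq e^2\norm{G_k}_F+\EE\norm{R}_F$ for $1\leq k\leq n$, and one of these layers satisfies $\norm{G_k}_F^2\leq2\ell\norm{\nabla J}_F^2$. For $\Gamma_L$ use the last $n$ layers.
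\end{proof}

We turn to the last layer. Let $\Pi$ be the orthogonal projector of $\R^N$ onto the row space of $X$, and define
\[
Z=WX-Y\Pi,\qquad \widehat S=O_LS_0O_L^\top .
\]
Then $Z=Z\Pi$, $ZX^\top=(WX-Y)X^\top$ and $\frac12\norm{WX-Y}_F^2=\Jlin+\frac12\norm{Z}_F^2$. When $\tau_t\leq T$, Lemma \ref{lem:lin}(i) therefore gives $\norm{Z}_F\leq4$ and
\begin{equation}\label{eq:Z}
\big|J-\Jlin-\tfrac12\norm{Z}_F^2\big|+\norm{\Gamma_0-W^\top ZX^\top}_F+\norm{\Gamma_L-Z(WX)^\top}_F\leq T^CL^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:last}
Let $\gamma=\gamma_m>0$ and $T\geq10^4/(\lambda\gamma)$. There is a subspace $\VV\subset\YY^\perp$ of dimension $r-m$ such that, for every $t$ with $\tau_t\leq T$,
\begin{itemize}
\item[(i)] $\sum_{t'<t}\eta_{t'}\norm{P_\VV Z(t')}_F^2\leq2\ell/\lambda$;
\item[(ii)] if $\tau_t\geq\gamma/1000$, then $v^\top\widehat S(t)v\leq-\lambda\gamma^3/5000$ for all unit vectors $v\in\VV$.
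\end{itemize}
\end{lemma}

\begin{proof}
The case $m=r$ is trivial. Otherwise let $\XX'$ attain the maximum in \eqref{eq:gamma} and put $\VV=P_{\YY^\perp}e^\Omega\XX'$. For a unit vector $v\in\VV$ we have $Y^\top v=0$, so $(WX)^\top v=Z^\top v$. By \eqref{eq:Z}, $v^\top\Gamma_Lv=|Z^\top v|^2+\EE$. Hence
\begin{equation}\label{eq:last}
v^\top\widehat S(t)v=v^\top S_L(t)v+\EE=-\sum_{t'<t}\eta_{t'}|Z(t')^\top v|^2+\EE .
\end{equation}
Summing over an orthonormal basis of $\VV$ proves (i), because $\norm{\widehat S}\leq\ell$ and $r\leq1/\lambda$.

For (ii), we claim that $\max_k\norm{A_k(t')-A_k(0)}\leq50\tau_{t'}$ whenever $\tau_{t'}\leq1/1000$. If this holds at $t'$, then Lemma \ref{lem:product} with $K=2$ gives
\[
\norm{\Phi_{k,j}(t')-\Phi_{k,j}(0)}\leq400\tau_{t'}.
\]
So $\norm{\Phi_{k,j}(t')}\leq4$ and $\norm{G_k(t')}\leq48+\EE\leq50$, and the claim follows by induction.

Write $v=P_{\YY^\perp}e^\Omega u/|P_{\YY^\perp}e^\Omega u|$ with a unit vector $u\in\XX'$. Then $\langle v,e^\Omega u\rangle\geq\gamma$. Recall that $W(0)=e^\Omega+\EE$. For $\tau_{t'}<\gamma/1000$ we get
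\[
|Z(t')^\top v|=|X^\top W(t')^\top v|\geq\sqrt\lambda\,\langle v,W(t')u\rangle\geq\sqrt\lambda\,(\gamma-0.4\gamma-\EE)\geq\sqrt\lambda\,\gamma/2 .
\]
These iterations precede $t$, and their learning rates sum to at least $\gamma/1000$. So the right-hand side of \eqref{eq:last} is at most $-\lambda\gamma^3/4000+\EE$, which proves (ii).
\end{proof}

By \eqref{eq:isotropic}, $S_0$ has at most $r$ negative eigenvalues, and so does $\widehat S$. Lemma \ref{lem:last} accounts for $r-m$ of them. The next lemma draws the quantitative conclusion.

\begin{lemma}\label{lem:inertia}
Let $S$ be symmetric with $\norm{S}\leq\ell$ and at most $r$ negative eigenvalues. Suppose that $v^\top Sv\leq-\theta\ell|v|^2$ on a subspace $\VV$ of dimension $r-m$, where $0<\theta\leq1$. Then there is a subspace $\KK$ with $\dim\KK\leq m$ such that
\[
|P_{\KK^\perp}z|^2\leq\frac3\theta\big(|P_\VV z|^2+|e^Sz|^2\big)\qquad\text{for all }z\in\R^d .
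\]
\end{lemma}

\begin{proof}
Let $\NN$ be the span of the eigenvectors with negative eigenvalues. For $v\in\VV$, the inequality $v^\top Sv\geq-\ell|P_\NN v|^2$ gives $|P_\NN v|^2\geq\theta|v|^2$. So $\UU=P_\NN\VV$ has dimension $r-m$, and its orthogonal complement $\KK$ in $\NN$ has dimension at most $m$.

Given $z$, choose $v\in\VV$ with $P_\NN v=P_\UU z$. Then $|v|\leq\theta^{-1/2}|P_\UU z|$ and
\[
|P_\UU z|^2=\langle z,P_\NN v\rangle=\langle P_\VV z,v\rangle-\langle P_{\NN^\perp}z,v\rangle
\leq\theta^{-1/2}\big(|P_\VV z|+|P_{\NN^\perp}z|\big)|P_\UU z| .
\]
The result follows, since $\KK^\perp=\UU\oplus\NN^\perp$ and $|P_{\NN^\perp}z|\leq|e^Sz|$.
\end{proof}

\subsection{Global convergence of gradient descent}\label{sec:global}

Our first theorem applies to every training set, since one may always take $m=\dim(e^\Omega\XX\cap\YY)$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_2$ with the following property. Under Assumption \ref{ass}, let $0\leq m\leq r$ be such that $\gamma_m>0$, and let $T\geq10^4/(\lambda\gamma_m)$. If $L\geq T^{C_2}$ and $\sup_t\eta_t\leq T^{-C_2}$, then for all $t$ with $0<\tau_t\leq T$,
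\[
-L^{-1/4}\leq J(t)-\Jlin\leq\frac12\sum_{j=1}^m\mu_j+C_2\left(\frac{\log^2T}{\lambda^2\gamma_m^3\,\tau_t}+\sqrt{\frac{m\log T}{\tau_t}}\right).
\]
\end{theorem}

\begin{proof}
For $C_2$ large, \eqref{eq:omega} holds and the lower bound follows from \eqref{eq:Z}. Write $\gamma=\gamma_m$, and consider an iteration $t'<t$ with $\tau_{t'}\geq\gamma/1000$. By Lemma \ref{lem:last}(ii), Lemma \ref{lem:inertia} applies to $\widehat S(t')$ with $\theta=\lambda\gamma^3/(5000\ell)$. It provides a subspace $\KK$, depending on $t'$.

\smallskip\noindent\underline{Bound on $P_{\KK^\perp}Z$.}
Using $W=O_Le^{S_0}+\EE$, then $Z=Z\Pi$, then \eqref{eq:Z}, we find
\[
\norm{e^{\widehat S}Z}_F\leq\norm{W^\top Z}_F+\EE\leq\lambda^{-1/2}\norm{W^\top ZX^\top}_F+\EE\leq\lambda^{-1/2}\norm{\Gamma_0}_F+\EE .
\]
Lemma \ref{lem:inertia}, applied to each column of $Z$, gives
\begin{equation}\label{eq:offK}
\norm{P_{\KK^\perp}Z}_F^2\leq\frac{C\ell}{\lambda\gamma^3}\Big(\norm{P_\VV Z}_F^2+\lambda^{-1}\norm{\Gamma_0}_F^2\Big)+\EE .
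\end{equation}

\noindent\underline{Bound on $P_\KK Z$.}
Since $\dim\KK\leq m$, we have $\norm{P_\KK Y\Pi}_F^2\leq\sum_{j\leq m}\mu_j$. Expand the left-hand side using $Y\Pi=WX-Z$ and discard the term $\norm{P_\KK WX}_F^2$. With \eqref{eq:Z} and $m\leq T$, this yields
\begin{equation}\label{eq:onK}
\norm{P_\KK Z}_F^2\leq\sum_{j\leq m}\mu_j+2\operatorname{tr}\big(P_\KK Z(WX)^\top\big)\leq\sum_{j\leq m}\mu_j+2\sqrt m\,\norm{\Gamma_L}_F+\EE .
\end{equation}

\noindent\underline{Summation over the iterations.}
Proposition \ref{prop:apriori}(i) gives $\sum_{t'<t}\eta_{t'}\norm{\nabla J(t')}_F^2\leq2J(0)\leq9$. By Lemma \ref{lem:grad} and the Cauchy--Schwarz inequality,
\[
\sum_{t'<t}\eta_{t'}\norm{\Gamma_0(t')}_F^2\leq C\ell,\qquad \sum_{t'<t}\eta_{t'}\norm{\Gamma_L(t')}_F\leq C\sqrt{\ell\tau_t}.
\]
The iterations with $\tau_{t'}<\gamma/1000$ have total learning rate at most $1$ and satisfy $\norm{Z}_F\leq4$. For the others we add \eqref{eq:offK} and \eqref{eq:onK} and use Lemma \ref{lem:last}(i). Altogether,
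\[
\sum_{t'<t}\eta_{t'}\norm{Z(t')}_F^2\leq\tau_t\sum_{j\leq m}\mu_j+\frac{C\ell^2}{\lambda^2\gamma^3}+C\sqrt{m\ell\tau_t}.
\]
The loss is nonincreasing, so by \eqref{eq:Z} the left-hand side is at least $2\tau_t(J(t)-\Jlin)-\EE$. Dividing by $2\tau_t$ finishes the proof.
\end{proof}

We now come to the main result. For $\Omega=0$, its hypotheses on the data say exactly that the $2N$ vectors $x_1,\dots,x_N,y_1,\dots,y_N$ are linearly independent.

\begin{theorem}\label{thm:linear}
There is an absolute constant $C_3$ with the following property. Under Assumption \ref{ass}, suppose that $r=N$, $\mu\coloneqq\mu_N>0$ and $\gamma\coloneqq\gamma_0>0$, and put $\Lambda=2/(\lambda\mu\gamma)$. If $L\geq\Lambda^{C_3}$ and $\sup_t\eta_t\leq\Lambda^{-C_3}$, then for all $t\geq0$,
\[
J(t)\leq J(0)\exp\left(-\frac{\mu}{C_3\log\Lambda}\,(\tau_t-\tau_*)_+\right),\qquad\text{where}\quad\tau_*=\frac{C_3\log^2\Lambda}{\lambda^2\mu\gamma^3}.
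\]
If moreover $\sum_t\eta_t=\infty$, then $\alpha(t)$ converges to a global minimizer of $J$, with zero loss.
\end{theorem}

\begin{proof}
Take $T=\Lambda^p$ and set
\[
\bar\tau=\frac{8C_2\log^2T}{\lambda^2\mu\gamma^3},\qquad\rho=\frac{\mu}{4000\,\ell}.
\]
Since $\Lambda\geq2$, an absolute exponent $p$ can be chosen so that $T\geq10^4\Lambda$, $\bar\tau+1\leq T/2$ and $1/\rho\leq T$. For $C_3$ large, \eqref{eq:omega} and the hypotheses of Theorem \ref{thm:general} hold, and $\tau_*\geq\bar\tau+1$.

Let $t_1$ be the first iteration with $\tau_{t_1}\geq\bar\tau$. Before $t_1$, or if there is no such iteration, the claimed bound follows from Proposition \ref{prop:apriori}(i). We have $\tau_{t_1}\leq\bar\tau+1$, so $\Theta_{t_1}\leq3T/2$. Theorem \ref{thm:general} with $m=0$ and $\Jlin=0$ gives $\norm{R(t_1)}_F\leq\sqrt\mu/2$.

We show by induction that $\Theta_t\leq3T$ for all $t\geq t_1$. Assume this at $t$. Then $\norm{R(t)}_F\leq\sqrt\mu/2$, so the $N$-th singular value of $WX=Y+R+\EE$ is at least $\sqrt\mu/3$. Hence $\norm{\Gamma_L}_F\geq\frac13\sqrt\mu\,\norm{R}_F$, and Lemma \ref{lem:grad} gives
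\[
\norm{\nabla J(t)}_F\geq\frac{\sqrt\mu}{44\sqrt\ell}\,\norm{R(t)}_F .
\]
By the descent inequality,
\begin{equation}\label{eq:contract}
\norm{R(t+1)}_F\leq(1-\rho\eta_t)\norm{R(t)}_F .
\end{equation}
The same holds at every iteration between $t_1$ and $t$. Telescoping gives
\[
\Theta_{t+1}\leq\Theta_{t_1}+\rho^{-1}\norm{R(t_1)}_F\leq3T,
\]
which closes the induction. Thus \eqref{eq:contract} holds for all $t\geq t_1$, and the bound on $J(t)$ follows. Finally, \eqref{eq:Gbound} and \eqref{eq:contract} give, for $t\geq t_1$,
\begin{equation}\label{eq:tail}
\sum_{t'\geq t}\eta_{t'}\max_k\norm{G_k(t')}_F\leq2T^2\rho^{-1}e^{-\rho(\tau_t-\tau_{t_1})}\eqqcolon\epsilon_t .
\end{equation}
So the weights converge, and the limit has zero loss if $\tau_t\to\infty$.
\end{proof}

\begin{remark}
Let $0<\epsilon\leq1/2$ and use the largest constant learning rate allowed.
\begin{itemize}
\item In Theorem \ref{thm:linear}, the loss falls below $\epsilon$ within $\Lambda^C\log(1/\epsilon)$ iterations, at every depth $L\geq\Lambda^{C_3}$.
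\item Suppose that $r=N$ and $\gamma_0>0$, but the labels are linearly dependent, as one-hot labels with repeated classes are. Theorem \ref{thm:general} then gives loss $\epsilon$ with a depth and a number of iterations polynomial in $1/(\lambda\gamma_0\epsilon)$.
\end{itemize}
We have made no attempt to optimize the exponents, and the depths produced by the proofs are far larger than those used in practice.
\end{remark}

In the usual random models the constants are polynomial in $N$, whatever the width.

\begin{proposition}\label{prop:random}
Let $0<\delta<1$.
\begin{itemize}
\item[(i)] If $d\geq2N$, $\Omega=0$, and the inputs and labels are independent and uniform on the unit sphere, then $\Lambda\leq(2N/\delta)^C$ with probability at least $1-\delta$.
\item[(ii)] Fix arbitrary labels. If $d\geq r+\dim\YY$ and $e^\Omega\XX$ is a uniformly distributed $r$-dimensional subspace, then $\gamma_0\geq\delta^{3/2}/(8N^{5/2})$ with probability at least $1-\delta$.
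\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:random}. Part (ii) covers independent uniform inputs with $\Omega=0$. It also covers any fixed training set with $d\geq r+\dim\YY$, if $e^\Omega$ is a uniformly distributed rotation.

Labels very close to the inputs, as in \cite{CRX}, make $\gamma_0$ small or zero. That case is handled by the standard local Polyak--\L{}ojasiewicz argument (see \cite{LZB}), which we carry out in Appendix \ref{app:local}.

\begin{proposition}\label{prop:local}
Suppose that $|\sigma'|\leq1$, $r=N$, $\norm{\alpha(0)}_F\leq\sqrt\lambda/20$, $J(0)\leq10^{-4}\lambda^2$ and $\sup_t\eta_t\leq1/13$. Then $J(t)\leq e^{-0.49\lambda\tau_t}J(0)$ for all $L\geq1$ and $t\geq0$. In particular, under Assumption 2.1 of \cite{CRX} and for such learning rates, $J(t)\leq e^{-\tau_t/(3N)}J(0)$ at every depth and every iteration. This implies Theorem 3.5 of \cite{CRX}.
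\end{proposition}

\subsection{Existence and analyticity of the scaling limit}\label{sec:limit}

From now on the data, $\Omega$ and the learning rates do not depend on $L$. Define $\bar A(s,t)$ for $s\in[0,1]$ by $\bar A(s,0)=\Omega$ and
\[
\bar A(s,t+1)=\bar A(s,t)-\eta_t\bar\Gamma(s,t),\qquad
\bar\Gamma(s,t)=\bar\Phi_{1,s}^\top(\bar WX-Y)X^\top\bar\Phi_{s,0}^\top .
\]
Here $\bar\Phi_{s,s'}$ is the propagator of $h'(s)=\bar A(s,t)h(s)$ and $\bar W=\bar\Phi_{1,0}$. Let $\bar J(t)=\frac12\norm{\bar WX-Y}_F^2$. That the present scaling leads to a linear differential equation was observed in \cite{CCRX}.

\begin{lemma}\label{lem:fixedt}
For each fixed $t$, as $L\to\infty$,
\[
\max_k\norm{A_k(t)-\bar A(k/L,t)}\to0,\qquad\max_k\norm{G_k(t)-\bar\Gamma(k/L,t)}\to0,\qquad J(t)\to\bar J(t).
\]
\end{lemma}

\begin{proof}
The first limit holds at $t=0$. Suppose it holds at $t$. Since $\norm{\Phi_{k,j}}\leq\exp(\max_i\norm{A_i})$, the weights are $K$-tame for some $K$ independent of $L$. As $\bar A(\cdot,t)$ is continuous, $I+A_k/L=\bar\Phi_{k/L,(k-1)/L}+o(1/L)$ uniformly in $k$. Lemma \ref{lem:product} gives $\Phi_{k,j}-\bar\Phi_{k/L,j/L}\to0$ uniformly. Lemma \ref{lem:lin}(i)--(ii) gives the other two limits at $t$, and hence the first at $t+1$.
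\end{proof}

\begin{proposition}\label{prop:limit}
Assume the hypotheses of Theorem \ref{thm:linear}, with $\sum_t\eta_t=\infty$. There is a real-analytic function $\bar A^*\colon[0,1]\to\R^{d\times d}$ such that, for any $t_L\to\infty$,
\[
\max_k\norm{L^{1/2}\alpha_k(t_L)-\bar A^*(k/L)}\longrightarrow0\qquad\text{as }L\to\infty .
\]
The flow of $h'(s)=\bar A^*(s)h(s)$ on $[0,1]$ maps each $x_i$ to $y_i$.
\end{proposition}

\begin{proof}
The bound $\epsilon_t$ in \eqref{eq:tail} does not depend on $L$ and tends to $0$. By Lemma \ref{lem:fixedt} and Fatou's lemma, $\sum_{t'\geq t}\eta_{t'}\sup_s\norm{\bar\Gamma(s,t')}\leq\epsilon_t$. So $\bar A(\cdot,t)$ converges uniformly to a function $\bar A^*$. The upper limit of the quantity in the statement is at most $2\epsilon_t$ for every $t\geq t_1$, hence is zero. Also $\bar J(t)\to0$, which gives the interpolation property.

For analyticity, note that $\partial_s\bar\Gamma=[\bar\Gamma,\bar A^\top]$. This equation is linear in $\bar\Gamma$, so by induction on $t$ both $\bar A(\cdot,t)$ and $\bar\Gamma(\cdot,t)$ extend to entire functions. Put
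\[
K=\pi+2\sum_{t\geq0}\eta_t\sup_{[0,1]}\norm{\bar\Gamma(\cdot,t)}<\infty,
\]
and let $D$ be the set of complex numbers at distance less than $(\log2)/(2K)$ from $[0,1]$. If $\norm{\bar A(\cdot,t)}\leq K$ on $D$, then Gr\"onwall's inequality along segments starting in $[0,1]$ gives
\[
\sup_D\norm{\bar\Gamma(\cdot,t)}\leq2\sup_{[0,1]}\norm{\bar\Gamma(\cdot,t)}.
\]
By induction both bounds hold for all $t$. The series $\Omega-\sum_t\eta_t\bar\Gamma(\cdot,t)$ thus converges uniformly on $D$, and its sum is a holomorphic extension of $\bar A^*$.
\end{proof}

\section{Examples and sharpness}\label{sec:examples}

We take $\Omega=0$, with any activation and initialization satisfying Assumption \ref{ass}. Both examples use an invariant direction, as do the negative results of \cite{BHL}. Suppose that a unit vector $u$ satisfies $XX^\top u=pu$ and $YX^\top u=XY^\top u=qu$ for scalars $p,q$. By induction on $t$, we have $\bar A(s,t)u=\bar A(s,t)^\top u=a_tu$ for all $s$, where
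\begin{equation}\label{eq:scalar}
a_0=0,\qquad a_{t+1}=a_t-\eta_te^{a_t}(pe^{a_t}-q).
\end{equation}
In particular $\bar Wu=e^{a_t}u$.

\subsection{Intersecting spans}

Let $\XX$ and $\YY$ be any two $N$-dimensional subspaces whose intersection has dimension $m\geq1$. Choose orthonormal bases $(x_i)$ and $(y_i)$ of them with $y_i=-x_i$ for $i\leq m$. Then $\Jlin=0$, $\mu_j=1/N$ and $\gamma_m>0$. Each $x_i$ with $i\leq m$ is an invariant direction, with $p=-q=1/N$. By Lemma \ref{lem:fixedt}, for all learning rates and all $t$,
\[
\lim_{L\to\infty}J(t)\geq\frac m{2N}(1+e^{a_t})^2>\frac12\sum_{j=1}^m\mu_j .
\]
So the level in Theorem \ref{thm:general} cannot be lowered. Moreover, among conditions that involve only the two spans, $\XX\cap\YY=\{0\}$ is the weakest that guarantees convergence to zero uniformly in the depth.

\subsection{Rate of convergence}

Let $x_1,x_2,y$ be orthonormal and $y_1=y_2=y$. Then $\gamma_0=1$, $\Jlin=0$ and $\mu_2=0$. The direction $u=(x_1-x_2)/\sqrt2$ is invariant, with $p=1/2$ and $q=0$. If $\eta_t\leq1$, then by \eqref{eq:scalar} the sequence $z_t=e^{-2a_t}\geq1$ satisfies $z_{t+1}=z_te^{\eta_t/z_t}\leq z_t+2\eta_t$. Hence
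\[
\lim_{L\to\infty}J(t)\geq\frac18|\bar W(x_1-x_2)|^2=\frac1{4z_t}\geq\frac1{4(1+2\tau_t)} .
\]
The rate $\log^2T/\tau_t$ in Theorem \ref{thm:general} is therefore optimal up to the logarithm, and the hypothesis $\mu_N>0$ cannot be removed from Theorem \ref{thm:linear}. Neither can $r=N$: if $r<N$ and $\mu_N>0$, then $\bar J(t)\geq\Jlin>0$ for all $t$.

\section{Conclusion}

For deep residual networks initialized near the identity, a small initial loss can be replaced by linear independence of the inputs and labels. Gradient descent then reaches zero loss at a linear rate that is uniform in the depth, and the trained weights have an analytic scaling limit.

Two questions remain open here. For $N<d<2N$, generic spans share $2N-d$ dimensions. Theorem \ref{thm:general} is sharp in the worst case, but does not decide whether generic labels are still fitted. For $N>d$, the same theorem shows that in this scaling the loss does not fall appreciably below that of linear regression over the training times we consider. Using the nonlinearity requires longer training or a different regime of weights and learning rates.

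\appendix

\section{Derivatives of the loss function}

For each sample, whose index we omit when possible, let
\[
D_k=\operatorname{diag}\big(\sigma'(\alpha_kh_{k-1})\big),\qquad
M_{k,j}=\frac{\partial h_k}{\partial h_j}=(I+D_kA_k/L)\cdots(I+D_{j+1}A_{j+1}/L).
\]
The chain rule gives
\begin{equation}\label{eq:G}
G_k=\frac1N\sum_{i=1}^ND_k^i\,(M_{L,k}^i)^\top(h_L^i-y_i)\,(h_{k-1}^i)^\top .
\end{equation}

\begin{lemma}\label{lem:hessian}
Suppose that $\sum_k\norm{\alpha_k}^2\leq a^2$ and that all $|h_k^i|$, $\norm{D_k^i}$ and $\norm{M_{k,j}^i}$ are at most $b$. Then
\[
\norm{\nabla^2J(\alpha)}\leq b^6+(1+b)\big(2b^5+b(b+ab^3)^2\big).
\]
\end{lemma}

\begin{proof}
Let dots denote derivatives in a direction $\beta$ with $\norm{\beta}_F=1$, and put $w_j=\beta_jh_{j-1}+\alpha_j\dot h_{j-1}$. With $\odot$ the entrywise product, differentiating \eqref{eq:net} gives
\begin{align*}
\dot h_k&=L^{-1/2}\sum_{j\leq k}M_{k,j}D_j\beta_jh_{j-1},\\
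\ddot h_k&=L^{-1/2}\sum_{j\leq k}M_{k,j}\big(2D_j\beta_j\dot h_{j-1}+\sigma''(\alpha_jh_{j-1})\odot w_j\odot w_j\big).
\end{align*}
Since $L^{-1/2}\sum_j\norm{\beta_j}\leq1$, we get in turn $|\dot h_k|\leq b^3$, $\sum_j|w_j|^2\leq(b+ab^3)^2$ and $|\ddot h_k|\leq2b^5+b(b+ab^3)^2$. Finally, $\ddot J$ is the average over the samples of $|\dot h_L|^2+\langle h_L-y,\ddot h_L\rangle$.
\end{proof}

\section{Comparison with the linear network}\label{app:lin}

\begin{lemma}\label{lem:product}
Let $K\geq1$ and $\norm{U_k\cdots U_{j+1}}\leq K$ for all $0\leq j<k\leq L$. If $\sum_k\norm{U_k'-U_k}\leq\varepsilon\leq1/K$, then
\[
\norm{U_k'\cdots U_{j+1}'-U_k\cdots U_{j+1}}\leq2K^2\varepsilon\qquad\text{for all }j<k .
\]
\end{lemma}

\begin{proof}
Expand the first product in the differences $U_i'-U_i$. The terms containing $n$ differences have total norm at most $K^{n+1}\varepsilon^n/n!$. The sum over $n\geq1$ is $K(e^{K\varepsilon}-1)\leq2K^2\varepsilon$.
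\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
We may assume $L\geq16(2K)^8$.

(i) Since $|\sigma(z)-z|\leq z^2/2$, we have $h_j=(I+A_j/L)h_{j-1}+\xi_j$ with $|\xi_j|\leq\frac12L^{-3/2}|A_jh_{j-1}|^2$. If $|h_j|\leq2K$ for $j<k$, then
\[
|h_k-\Phi_{k,0}x|=\Big|\sum_{j\leq k}\Phi_{k,j}\xi_j\Big|\leq2K^5L^{-1/2}\leq K,
\]
so $|h_k|\leq2K$. By induction these bounds hold for all $k$. The case $k=L$ gives (i).

(ii) We have $\norm{D_k-I}\leq|\alpha_kh_{k-1}|\leq2K^2L^{-1/2}$. Lemma \ref{lem:product} then gives $\norm{M_{k,j}-\Phi_{k,j}}\leq4K^5L^{-1/2}$. In particular $\norm{D_k},\norm{M_{k,j}}\leq2K$. Also $|h_{k-1}-\Phi_{k,0}x|\leq2K^5L^{-1/2}+K^2/L$. In \eqref{eq:G}, replace $D_k^i$ by $I$, then $M_{L,k}^i$ by $\Phi_{L,k}$, then $h_{k-1}^i$ by $\Phi_{k,0}x_i$. The result is $\Gamma_k$. Since $N^{-1}\sum_i|h_L^i-y_i|\leq\norm{R}_F$, each replacement costs at most $K^CL^{-1/2}\norm{R}_F$ in Frobenius norm.

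(iii) By \eqref{eq:G}, $\norm{G_k}\leq(2K)^3(1+2K)$. If $\eta\leq K^{-C}$, Lemma \ref{lem:product} shows that every point of the segment from $\alpha$ to $\alpha-\eta\nabla J(\alpha)$ is $2K$-tame. By the bounds above, Lemma \ref{lem:hessian} applies on this segment with $a=2K$ and $b=4K$. So the Hessian has norm at most $K^C$ there, and Taylor's formula gives (iii).
\end{proof}

\section{Conditioning of random data}\label{app:random}

\begin{proof}[Proof of Proposition \ref{prop:random}]
We use two standard facts. First, the smallest singular value of a matrix with $k$ columns is at least $k^{-1/2}$ times the smallest distance from a column to the span of the others. Second, the norm $\chi_n$ of a standard Gaussian vector in $\R^n$ satisfies the Chernoff bound $\mathbb P(\chi_n\leq\varepsilon\sqrt n)\leq(\varepsilon\sqrt e)^n\leq2\varepsilon$ for $\varepsilon\leq1/2$.

(i) Let $n=d-2N+1$, so that $d\leq2Nn$. The distance from any one of the $2N$ vectors to the span of the others has the law of a ratio $\chi_n/\chi_d$ of (dependent) variables. By Markov's inequality, $\mathbb P(\chi_d^2\geq d/\varepsilon)\leq\varepsilon$. Take $\varepsilon=\delta/(6N)$. With probability at least $1-\delta$, all these distances are at least $\varepsilon^{3/2}(2N)^{-1/2}$. The smallest singular value $s$ of $[x_1\cdots x_N\ y_1\cdots y_N]$ is then at least $\varepsilon^{3/2}/(2N)$. It remains to note that $\lambda,\mu\geq s^2/N$ and $\gamma_0\geq s/\sqrt N$.

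(ii) Let $n=d-\dim\YY-r+1\geq1$, so that again $d\leq2Nn$. Realize $e^\Omega\XX$ as the range of a standard Gaussian $d\times r$ matrix $H$. Then $\gamma_0\geq s/\norm{H}_F$, where $s$ is the smallest singular value of $P_{\YY^\perp}H$. The distance from each column of this matrix to the span of the others has the law of $\chi_n$. Hence $s\geq\delta\sqrt n/(4r^{3/2})$ with probability at least $1-\delta/2$. Also $\norm{H}_F^2\leq2dr/\delta$ with probability at least $1-\delta/2$. Together with $r\leq N$, these bounds give the claim.
\end{proof}

\section{Convergence in the local regime}\label{app:local}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Consider the ball $\norm{\alpha}_F\leq\sqrt\lambda/10$. There $\sum_kL^{-1/2}\norm{\alpha_k}\leq\sqrt\lambda/10\leq0.1$. Since $|\sigma(z)|\leq|z|$ and $1-|z|\leq\sigma'(z)\leq1$, we obtain
\[
|h_k|\leq1.11,\qquad\norm{M_{k,j}}\leq1.11,\qquad|h_k-x|\leq0.11\sqrt\lambda,\qquad0.88\,I\preceq D_k\preceq I,
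\]
and the singular values of $M_{k,j}$ are at least $0.9$. The matrix with columns $N^{-1/2}h_k^i$ thus has smallest singular value at least $0.89\sqrt\lambda$. By \eqref{eq:G}, and by Lemma \ref{lem:hessian} with $a=0.1$ and $b=1.11$,
\[
0.7\sqrt\lambda\,\norm{R}_F\leq\norm{\nabla J}_F\leq1.24\norm{R}_F,\qquad\norm{\nabla^2J}\leq13 .
\]
A step that stays in the ball therefore satisfies $\norm{R(t+1)}_F^2\leq\norm{R(t)}_F^2-\eta_t\norm{\nabla J(t)}_F^2$, which implies
\[
J(t+1)\leq(1-0.49\lambda\eta_t)J(t),\qquad0.35\sqrt\lambda\,\eta_t\norm{\nabla J(t)}_F\leq\norm{R(t)}_F-\norm{R(t+1)}_F .
\]
Suppose that the steps before $t$ stay in the ball. Their total length is at most $\norm{R(0)}_F/(0.35\sqrt\lambda)\leq0.041\sqrt\lambda$. The next step has length at most $1.24\norm{R(0)}_F/13\leq0.002\sqrt\lambda$. Since $0.05+0.041+0.002<0.1$, it also stays in the ball. This proves the first claim.

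Assumption 2.1 of \cite{CRX} includes $|\sigma'|\leq1$, $|x_i|=1$ and $|\langle x_i,x_j\rangle|\leq1/(8N)$ for $i\neq j$. So $\lambda\geq7/(8N)$ and $r=N$ by Gershgorin's theorem. It also implies $\norm{\alpha(0)}_F\leq2^{-9/2}N^{-1/2}\leq\sqrt\lambda/20$ and $J(0)\leq2^{-15}3^{-2}N^{-2}\leq10^{-4}\lambda^2$. The second claim follows since $0.49\cdot7/8>1/3$.
\end{proof}

\end{document}
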